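# Free field statistics of levels in disordered systems threaded by a multicomponent flux

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level statistics of a disordered ring ($d=1$) or torus ($d=2$) are studied over the whole range of Aharonov–Bohm fluxes. The sample is a complex Gaussian block band matrix of size $N$, with a growing number of blocks and a conductance $g$ that is at least a power of $N$. We prove that the number of levels below a bulk energy, less its flux average, converges to a log-correlated Gaussian field of the flux. For two flux components this is the Gaussian free field. A bulk level sweeps $(\sqrt{2d}/\pi+o(1))\log g$ mean spacings, and with overwhelming probability the periodic repetition of the sample has no gap in the bulk.

---

The response of the levels of a disordered conductor to a flux $\varphi$ has served as a test of metallic behavior since the work of Edwards and Thouless [1]. It is governed by the dimensionless conductance $g$. On the scale $\varphi\sim g^{-1/2}$ a level moves by one mean spacing $\Delta$, and its correlations are predicted to follow random matrix theory [2]. For $g^{-1/2}\ll\varphi\ll1$, the diagrammatic calculation of Szafer and Altshuler [3] gives a velocity correlator proportional to $-\Delta^2/\varphi^2$. Kanzieper and Freilikher [4] asked for the correlations of all orders when the flux has several components. They found a determinant on the scale $g^{-1/2}$, after replacing the sample by Gaussian unitary matrices and switching the components on one by one, so that the Eynard–Mehta theorem [5] applies. That solution does not cover a sample with spatial structure, flux values in general position, or fluxes of order one.

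At such fluxes, perturbation theory expresses the pair correlations through diffusion around the sample [3,6]. Rigorous results on log-correlated spectral fields and their extremes have mainly concerned mean-field matrices, as functions of the energy or of Dyson time [7,8]. For band matrices, Erdős and Knowles [9] derived the Altshuler–Shklovskii formulas for smooth statistics above the Thouless energy. Delocalization and local universality were then proved by Yau and Yin [10] for $d=1$ and by Dubova, Yang, Yau and Yin [11] for $d=2$; see [12,13] for extensions. These works treat a single boundary condition. We know of no theorem on the flux dependence of the unsmoothed spectrum of a diffusive sample at fluxes of order one.

Here we find the limiting law of this dependence, to all orders, for the complex Gaussian models of [10,11]. We assume that the number of blocks diverges and that $g$ is at least a power of the matrix size, and we stay in the bulk. Theorem 1 identifies the counting function on the torus of fluxes with a log-correlated Gaussian field. Theorem 2 gives its pointwise law at arbitrary fluxes, in particular throughout the window of [3], to leading order in $\log g$. Theorem 3 determines how far an individual level travels and shows that the Bloch bands overlap. The only results on band matrices that we import are the estimates (3) below.

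The sample consists of $n=L^d$ blocks, labelled by $a\in\mathbb Z_L^d$ with $d\in\{1,2\}$. Each block carries $w=W^d$ orbitals, so that $N=nw$. Put $S_{ab}=1/(2d+1)$ if $a$ and $b$ are equal or adjacent, and $S_{ab}=0$ otherwise. The Hermitian matrix $H$ has independent centered Gaussian entries, complex and rotation invariant off the diagonal. The entries of the block $H_{ab}$ have variance $S_{ab}/w$. A flux $\varphi\in\mathbb R^d$ acts by

$$H^\varphi_{ab}=e^{i\varphi\cdot[a-b]/L}H_{ab},\tag{1}$$

where $[a-b]$ is the representative in $(-L/2,L/2]^d$. By gauge invariance, the levels $\lambda_1(\varphi)\le\dots\le\lambda_N(\varphi)$ are functions on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. So is the counting function

$$\mathcal N(E,\varphi)=\#\{k:\lambda_k(\varphi)\le E\}.$$

The matrices (1) are also the Bloch fibers of the operator $H^{\rm per}$ obtained by repeating the sample periodically over $\mathbb Z^d$. Its spectrum is the union of the bands $\mathcal B_k=\lambda_k(\mathbb T^d)$. Throughout, we assume that for some fixed $\mathfrak c>0$,

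$$L\to\infty,\qquad g:=N/L^2\ge N^{\mathfrak c}.\tag{2}$$

Up to a bounded factor, $g$ is the ratio of the Thouless energy to the level spacing. It equals $W^2/N$ on the ring and $W^2$ on the torus. Energies lie in the bulk, $|E|\le2-\kappa$ with $\kappa>0$ fixed. We write $\rho$ for the semicircle density and $m_{\rm sc}$ for its Stieltjes transform.

An event holds *with overwhelming probability* (w.o.p.) if its probability exceeds $1-N^{-D}$ for every $D$ and all large $N$. The notation $X\prec Y$ means that $|X|\le N^\tau Y$ w.o.p. for every $\tau>0$. The standard conventions for such estimates are collected in [14].

Following [10,11], let $H_t$ be the matrix Brownian motion with $H_0=0$ and $H_1$ distributed as $H$. Set

$$m=m_{\rm sc}(E+i0),\qquad u=1-t,\qquad z_t=E+um,\qquad G=G^\varphi_t=(H^\varphi_t-z_t)^{-1}.$$

Let $I_a$ project on block $a$, and put $J_a=I_a/w$, $s_a=\operatorname{tr}J_aG$ and $s=N^{-1}\operatorname{tr}G$. We use $\operatorname{tr}$ for $N\times N$ matrices, $\operatorname{Tr}$ for $n\times n$ matrices, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

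Put $\ell=\min(u^{-1/2},L)$ and $M_t=w\ell^du$. For $u\ge N^{-1+\tau}$, fixed $p$, and $G_i\in\{G,G^*\}$, it is proved in Sec. 2.6 of [10] and of [11] that

$$\begin{gathered}s_a-m\prec M_t^{-1},\qquad \operatorname{tr}\prod_{i=1}^pJ_{a_i}G_i\prec M_t^{1-p},\\ \operatorname{tr}(J_aG_1J_bG_2)-w^{-1}\big[\mu(1-t\mu S)^{-1}\big]_{ab}\prec M_t^{-2}.\end{gathered}\tag{3}$$

Here $\mu$ is a product of two factors, $m$ for each $G$ and $\bar m$ for each $G^*$, so $|\mu|=1$. When $G_2=G_1^*$, the last bound improves to $M_t^{-2}e^{-c(|a-b|/\ell)^{1/2}}+N^{-D}$. These estimates hold at every single flux, because the process $H^\varphi_t$ has the same law for all $\varphi$.

Define $t_0$ by $u_0=\min(1,L^{-2}\log^8N)$. For $u\le u_0$, the parameter $M_t$ agrees with $M:=Nu$ up to logarithms. Taking $p=2$ and $p$ large in (3), we get

$$s_a-m\prec M^{-1},\qquad \|J_a^{1/2}GJ_b^{1/2}\|\prec M^{-1},\qquad \|J_a^{1/2}GJ_b^{1/2}\|_2^2\prec M^{-1}.\tag{4}$$

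The Ward identity $G^*G=\operatorname{Im}G/\operatorname{Im}z_t$ then gives

$$\|GJ_a^{1/2}\|^2\prec(uM)^{-1},\qquad\|GJ_a^{1/2}\|_2^2\prec u^{-1}.\tag{5}$$

The matrix $H_t/\sqrt t$ is distributed as $H$, and $m_{\rm sc}(z_t/\sqrt t)=\sqrt t\,m$. Every bulk point near the real axis has the form $z_t/\sqrt t$, with imaginary part of order $u$. We may therefore pass freely between $G_t^\varphi$ and $G^\varphi(z)=(H^\varphi-z)^{-1}$.

The argument rests on a separation of time scales. Before $t_0$ the resolvent does not reach around the sample, so the flux can be gauged away. After $t_0$ the size of the sample no longer enters (4), and different fluxes can be compared directly.

Let $G$ be $G_t^\varphi$ or its adjoint, and let $G'$ be $G_t^\psi$ or its adjoint. With $\theta=\varphi-\psi$, define

$$S^\theta_{ab}=e^{i\theta\cdot[a-b]/L}S_{ab},\qquad T_{ab}=\operatorname{tr}(J_aGI_bG'),\qquad\Theta=\mu(1-t\mu S^\theta)^{-1}.$$

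For $n\times n$ matrices we use the norm $\|A\|_*=n\max_{ab}|A_{ab}|$.

**Lemma 1.** *For $N^{-1+\tau}\le u\le u_0$, uniformly in the two fluxes,*

$$\|T-\Theta\|_*\prec N/M^2.\tag{6}$$

*Moreover, $\log\det(H^\varphi_{t_0}-z_{t_0})$ is independent of $\varphi$ up to $O_\prec(N^{-D})$, for every $D$.*

*Proof.* We start at $t_0$. If $t_0=0$, then $G_0^\varphi=m$ and the claims at that time are trivial. Otherwise $\ell=L/\log^4N$. The decay in (3), with the Gaussian bound for the random walk generated by $S$, makes the blocks $G^0_{ab}$ smaller than any power of $N$ when $|a-b|\ge L/4$.

For adjacent $a,c$ we have $[a-c]+[c-b]=[a-b]$ unless $|c-b|\ge L/4$. The matrix with blocks $e^{i\varphi\cdot[a-b]/L}G^0_{ab}$ therefore inverts $H^\varphi_{t_0}-z_{t_0}$ up to a negligible error, and so equals $G^\varphi$ up to such an error. The same argument applies to $\Theta$. Thus the entries of $T-\Theta$ differ from their zero-flux values only by phases, and (6) at $t_0$ follows from (3).

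The phases cancel in $\nabla_\varphi\log\det(H^\varphi_{t_0}-z_{t_0})=\operatorname{tr}G^\varphi\nabla_\varphi H_{t_0}^\varphi$. This gradient is thus constant up to a negligible error. Being the gradient of a periodic function, it is negligible.

For later times, Itô's formula gives

$$dG=-G\,dH^\varphi G+G\mathcal DG\,dt,\qquad \mathcal D=\sum_{ab}I_aS_{ab}(s_b-m),\qquad\|\mathcal D\|\prec M^{-1},$$

and the adjoint equation for $G^*$. With $X=GJ_bG'J_aG$ and $X'=G'J_aGJ_bG'$, it follows that

$$n\,dT_{ab}=n(TS^\theta T)_{ab}\,dt+N\operatorname{tr}\big[(\mathcal D\,dt-dH^\varphi)X\big]+N\operatorname{tr}\big[(\mathcal D'dt-dH^\psi)X'\big].\tag{7}$$

The martingale $\int\operatorname{tr}(X\,dH^\varphi)$ has quadratic variation rate

$$w\sum_{ce}S_{ce}\|J_c^{1/2}XJ_e^{1/2}\|_2^2.\tag{8}$$

Apply Hölder's inequality and use (4) for each resolvent separately. The last two terms of (7) then have drift $O_\prec(N^2M^{-3})$ and quadratic variation rate $O_\prec(N^3M^{-5})$. Their integrals are $O_\prec(N/M^2)$.

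Now $\partial_t\Theta=\Theta S^\theta\Theta$, and the absolute row and column sums of $\Theta$ are at most $1/u$. Hence $y_t=\|T-\Theta\|_*$ satisfies, w.o.p. and for any $\tau'>0$,

$$y_t\le N^{\tau'}\frac{N}{M^2}+\int_{t_0}^t\Big(\frac2{1-t'}+y_{t'}\Big)y_{t'}\,dt'.$$

As long as $\int y\le1$, Gronwall's inequality gives $y_t\le CN^{\tau'}(\log N)N/M^2$. This in turn gives $\int y\le CN^{\tau'}(\log N)/M=o(1)$ when $\tau'<\tau$, so the bound persists. ∎

The counting function is not smooth, so we must also reach the scale of a single spacing. This requires the eigenvectors to be equidistributed, and to be nearly orthogonal at different fluxes. Put $\alpha=\mathfrak c/8$ and $\sigma=\alpha/40$. Call two fluxes *separated* if their distance in $\mathbb T^d$ is at least $N^{-2\alpha}$. We treat two cases together:

- If $\varphi=\psi$, let $\mathcal P$ be the projection of $\mathbb C^n$ orthogonal to the constants.
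- If $\varphi$ and $\psi$ are separated, let $\mathcal P=1$.

Set $A_a=\sum_b\mathcal P_{ab}J_b$. In the first case $A_a=J_a-1/N$. In both cases $\sum_b|\mathcal P_{ab}|\le2$, and $\mathcal P$ commutes with $S^\theta$.

**Lemma 2.** *In both cases, for $z=E+iN^{-1+\alpha}$,*

$$\operatorname{tr}\big(A_a\operatorname{Im}G^\varphi(z)\,A_a\operatorname{Im}G^\psi(z)\big)\prec N^{-5\alpha/2}.\tag{9}$$

For $d=1$ and $\varphi=\psi$, stronger equidistribution bounds are known [12].

*Proof.* The eigenvalues of $S^\theta$ are $\hat S((\theta+2\pi q)/L)$, $q\in\mathbb Z_L^d$, where

$$\hat S(x)=\frac{1+2\sum_i\cos x_i}{2d+1}\in[-3/5,1].$$

We have $|1-t\mu\hat S|\ge c(1-\hat S)$. Summing over the modes kept by $\mathcal P$ gives

$$\|\mathcal P\Theta\|_*\le CL^2(N^{4\alpha}+\log L)\le CN^{1-4\alpha}.$$

Consider the times at which $cN^\alpha\le M\le N^{2\alpha}$. By (6), both $\|\mathcal PT\|_*$ and $\|T\mathcal P\|_*$ are $O_\prec(N/M^2)$. Since $n(\mathcal PT\mathcal P)_{ab}=N\operatorname{tr}(A_aGA_bG')$, the Ward identity yields $\|GA_bG'\|_2\prec(uM)^{-1}$.

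Let $G''$ be $G'$ with its spectral parameter moved a further distance $Mu$ from the real axis. Then $G'=G''\mp iMu\,G'G''$. Since $M^2\le g$, the bounds (4) and (5) hold for $G''$ with $M^2$ in place of $M$ and $Mu$ in place of $u$. Consequently

$$\begin{aligned}\|GA_bG'J_f^{1/2}\|_2&\le2\max_e\|GJ_e^{1/2}\|\,\|J_e^{1/2}G''J_f^{1/2}\|_2+Mu\,\|GA_bG'\|_2\,\|G''J_f^{1/2}\|\\&\prec(uM^3)^{-1/2}.\end{aligned}\tag{10}$$

The same holds with $G$ and $G'$ exchanged.

Apply $\mathcal P$ to both sides of (7), so that $X$ becomes $\sum_f\mathcal P_{af}\,GA_bG'J_fG$. The three kinds of terms are bounded as follows.

- The quadratic term is $O_\prec(N^2M^{-4})$.
- By (5) and (10), the remaining drift is $O_\prec(Nu^{-1}M^{-5/2})$.
- In (8), bound $\|J_f^{1/2}GJ_e^{1/2}\|$ by (4), sum over $c$ using $w\sum_cJ_c=1$, and apply (10). The quadratic variation rate is $O_\prec(N^2u^{-1}M^{-5})$.

Integrate from $M=N^{2\alpha}$, where $\|\mathcal PT\mathcal P\|_*\prec N^{1-4\alpha}$, down to $M\asymp N^\alpha$. This gives $\|\mathcal PT\mathcal P\|_*\prec N^{1-5\alpha/2}$ for all choices of adjoints, which implies (9). ∎

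Write $B^{\varphi\psi}(z,z')=\operatorname{Tr}S^\theta T$, where $T$ is now formed from $G^\varphi(z)$ and $G^\psi(z')$. As will be seen, $B$ is the covariance rate of two log-determinants.

**Lemma 3.** *Let $z,z'$ have bulk real parts within $N^{-1+\sigma}$ of each other, and imaginary parts of modulus between $N^{-1-\sigma}$ and $N^{-1+\sigma}$. (Constant factors in these ranges are immaterial.) Then $s_a(z)-s(z)\prec N^{-4\sigma}$ and $B^{\varphi\psi}\prec N^{1+4\sigma}$. Moreover,*

$$\begin{aligned}B^{\varphi\varphi}(z,z')&=\frac{s(z)-s(z')}{z-z'}+O_\prec(N^{1-18\sigma}),\\ B^{\varphi\psi}(z,z')&\prec N^{1-18\sigma}\qquad\text{for separated fluxes.}\end{aligned}\tag{11}$$

*Proof.* Take $\operatorname{Im}z>0$; the other half-plane follows by taking adjoints. Put $E=\operatorname{Re}z$. For $y\ge\sigma$, let $G_{[y]}=G(E+iN^{-1+y})$ and $F_y=G(z)-G_{[y]}$. The spectral theorem gives

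$$|F_y|\le CN^{y+\sigma}\operatorname{Im}G_{[y]},\tag{12}$$

and likewise for $z'$.

With $y=\sigma$, (4) and (12) give $\|J_a^{1/2}G(z)J_b^{1/2}\|_2\prec N^{2\sigma}$. This proves the general bound on $B$.

Next, split both resolvents in $\operatorname{tr}(A_aG^\varphi(z)A_bG^\psi(z'))$ at $y=\alpha$. By Cauchy–Schwarz, (9) and (12), the term with two factors $F_\alpha$ is $O_\prec(N^{2\alpha+2\sigma-5\alpha/2})$. The other terms contain a block of $G_{[\alpha]}$, whose Hilbert–Schmidt norm is $O_\prec(N^{-\alpha/2})$ by (4). The trace is therefore $O_\prec(N^{-\alpha/2+2\sigma})=O_\prec(N^{-18\sigma})$. This proves (11), because the constant mode contributes exactly $N^{-1}\operatorname{tr}G(z)G(z')$ to $B^{\varphi\varphi}$.

Finally, split $s_a-s=\operatorname{tr}A_aG(z)$ at $y=5\sigma$. By (4), $\operatorname{tr}A_aG_{[y]}\prec N^{-5\sigma}$. An eigenvector $\mathbf v$ whose eigenvalue lies within $N^{-1+\alpha}$ of $E$ satisfies $\langle\mathbf v,A_a\mathbf v\rangle\prec N^{-1-\alpha/4}$, by (9). By (12), these eigenvectors contribute $O_\prec(N^{6\sigma-\alpha/4})=O_\prec(N^{-4\sigma})$ to $\operatorname{tr}A_aF_y$. On the remaining eigenvectors $|F_y|\le CN^{y-\alpha}\operatorname{Im}G_{[\alpha]}$, so they contribute $O_\prec(N^{y-\alpha})$. ∎

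Lemma 3 reduces the microscopic loop equation to its mean-field form. Put $Q(z)=s(z)^2+zs(z)+1$, at flux $\varphi$. Let $\Phi$ be a locally Lipschitz function of finitely many variables $s^{\psi_i}(z_i)$, with complex conjugates counted as separate variables. Gaussian integration by parts in $1+zs=N^{-1}\operatorname{tr}H^\varphi G^\varphi$ produces the term $n^{-1}\sum_{ab}S_{ab}s_as_b=s^2+O_\prec(N^{-8\sigma})$. Hence

$$\mathbb E\big[\big(Q(z)+O_\prec(N^{-8\sigma})\big)\Phi\big]=-\frac1{N^2}\sum_i\mathbb E\big[\partial_i\Phi\;\partial_{z_i}B^{\varphi\psi_i}(z,z_i)\big].\tag{13}$$

By Cauchy's formula, the errors in (11) contribute $O_\prec(N^{-17\sigma})$ to $N^{-2}\partial_{z_i}B$.

We draw two conclusions from (13). The first is a local law with Gaussian tails. For $\beta$-ensembles such a law was obtained from loop equations in [15].

**Lemma 4.** *There are constants $c,C>0$ with the following property. For every $D$, all large $N$, and $z=E+i\eta$ with $N^{-\sigma}\le N\eta\le N^\sigma$,*

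$$\mathbb E\min\big\{\exp\big(c(N\eta)^2|s(z)-m_{\rm sc}(z)|^2\big),\,N^D\big\}\le C.\tag{14}$$

*In particular, $N\eta\,|s-m_{\rm sc}|$ is bounded in every $L^p$. It is at most $C_D\sqrt{\log N}$ with probability at least $1-N^{-D}$.*

*Proof.* Put $\xi=s-m_{\rm sc}$, $x=(N\eta)^2|\xi|^2$ and $\chi(x)=\min(e^{cx},N^D)$. We have $Q=\xi\,(s-1/m_{\rm sc})$. Since $\operatorname{Im}s>0$, the second factor has modulus at least $c'(1+|s|)$.

Take $\Phi=\bar\xi\,\chi(x)/(s-1/m_{\rm sc})$ in (13). Then $Q\Phi=|\xi|^2\chi$ and $|\Phi|\le C\chi$. The derivatives of $\Phi$ are bounded by $C(\chi+x\chi')/(1+|s|)$.

For $z'\in\{z,\bar z\}$ we have $|\operatorname{tr}G(z)G(z')^2|\le N\eta^{-2}\operatorname{Im}s$. Thus $N^{-2}|\partial_{z'}B|\le(1+|s|)(N\eta)^{-2}$ w.o.p. Multiplying (13) by $(N\eta)^2$ gives

$$\mathbb E[x\chi]\le C_1\mathbb E[\chi+x\chi']+o(1),$$

where $C_1$ does not depend on $c$ or $D$.

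Choose $c=1/(2C_1)$. Since $\chi'\le c\chi$ and $\chi\ge1$, we obtain $\mathbb E[x\chi]\le C_2\mathbb E\chi$. Splitting at $x=2C_2$ gives $\mathbb E\chi\le e^{2cC_2}+\frac12\mathbb E\chi$. ∎

The second conclusion is that the microscopic part of the counting function disappears under flux averaging. Define the smoothed count

$$\mathcal N_\eta(E,\varphi)=-\frac1\pi\sum_k\operatorname{Im}\log(\lambda_k(\varphi)-E-i\eta).$$

For $x\ne0$ we have $\arctan(1/x)=x/(1+x^2)+O(1/(1+x^2))$. Therefore

$$|\mathcal N-\mathcal N_\eta|\le CN\eta\,|s(E+i\eta)|,\qquad\partial_\eta\mathcal N_\eta=\frac N\pi\operatorname{Re}s(E+i\eta).\tag{15}$$

Fourier coefficients in the flux are written $\hat f(j)=(2\pi)^{-d}\int f(\varphi)e^{-ij\cdot\varphi}d\varphi$.

**Lemma 5.** *If $N\eta$ is bounded above and below, then $\hat{\mathcal N}(j)-\hat{\mathcal N}_\eta(j)\to0$ in $L^2$ for every $j\neq0$.*

The proof is a Mermin–Wagner argument for the loop equation. Related ideas appear in [16].

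*Proof.* Use the microscopic variable $\zeta=N(z-E)$, and put $\xi^\varphi(\zeta)=s^\varphi-m$. Fix $\zeta$ in the upper half-plane. For large $N$, Lemma 4 and Cauchy's formula bound the $L^p$ norms of $\xi$ and $\partial_\zeta\xi$ by $C_p/\operatorname{Im}\zeta$ and $C_p/(\operatorname{Im}\zeta)^2$.

Let $X=1$, or let $X=\operatorname{Re}\xi^\psi(\zeta')$ with $\zeta'$ fixed and $\psi\ne\varphi$ fixed in $\mathbb T^d$. We claim that

$$\mathbb E[X\xi^\varphi(\zeta)]\to0.\tag{16}$$

By (11), the variables at flux $\psi$ contribute $o(1)$ to (13). A variable $s(\omega)$ at flux $\varphi$ enters with the kernel

$$\frac{s(\zeta)-s(\omega)}{(\zeta-\omega)^2}-\frac{s'(\omega)}{\zeta-\omega}+o(1).$$

Put $U_y=iy\,Q(iy)$, and let $\max(1,2|\omega|)\le y\le y'$ be fixed. The choices $\Phi=X\xi(\omega)$ and $\Phi=\overline{Q(iy')}$ give, respectively,

$$\mathbb E[U_yX\xi(\omega)]=\mathbb E[X\xi'(\omega)]+O(1/y)+o(1),\qquad|\mathbb E\,U_y\overline{U_{y'}}|\le Cy/y'+o(1).$$

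By the second bound, the mean of $U_y$ over $q$ consecutive powers of 2 has $L^2$ norm at most $Cq^{-1/2}+o(1)$. Averaging the first relation and letting $q\to\infty$ shows that $\mathbb E[X\xi'(\omega)]\to0$. Integrate from $\zeta$ to $\zeta+iy$, and then let $y\to\infty$. This proves (16).

Fix a small $\delta>0$. By (15), (16) and dominated convergence, the nonzero Fourier coefficients of $\mathcal N_\eta-\mathcal N_{\delta/N}$ tend to zero in $L^2$.

It remains to bound $\mathcal N-\mathcal N_{\delta/N}$. At $\zeta=i\delta$, (16) with $X=1$ gives $\mathbb Es=m+o(1)$. Equation (13) with $\Phi=1$ then gives $\mathbb Es^2=m^2+o(1)$. Hence, for large $N$,

$$\mathbb E|s|^2\le2\,\mathbb E(\operatorname{Im}s)^2+C\le2(\mathbb E\operatorname{Im}s)^{1/2}(\mathbb E|s|^3)^{1/2}+C\le C\delta^{-3/2}.$$

By (15), the $L^2$ norm of $\mathcal N-\mathcal N_{\delta/N}$ is at most $C\delta^{1/4}$. Let $\delta\to0$. ∎

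We can now follow the counting function along the flow. Fix $0<\epsilon\le\sigma/2$ and $1\le K\le(\log N)^{1/4}$. Define $t_0<t_1<t_2<t_3$ by

$$u_1=N^{-\epsilon}L^{-2},\qquad u_2=N^{-1+\epsilon},\qquad u_3=K/N.$$

Realize $H$ as $H_{t_3}/\sqrt{t_3}$, and put

$$\mathcal A_t(E,\varphi)=-\frac1\pi\operatorname{Im}\Big[\log\det(H_t^\varphi-z_t)+\frac N2(t_3-t)m^2\Big].$$

Then $\mathcal A_{t_3}=\mathcal N_\eta(c_NE,\varphi)$ with $\eta\asymp K/N$ and $c_N=1+O(K^2/N^2)$. All our estimates are uniform in $E$, so we absorb $c_N$ into the labelling of energies. Itô's formula gives $\mathcal A_t=\mathcal A_{t_0}+Y_t+R_t$, where

$$dY_t^\varphi=-\frac1\pi\operatorname{Im}\operatorname{tr}(G^\varphi_t\,dH_t^\varphi),\qquad|dR_t|\le N\max_a|s_a-m|^2\,dt.\tag{17}$$

By Lemma 1, $\mathcal A_{t_0}$ is independent of the flux up to a negligible error. The covariation rate of $Y^\varphi$ and $Y^\psi$ is

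$$\frac1{2\pi^2}\operatorname{Re}\big[B^{\varphi\psi}(z_t,\bar z_t)-B^{\varphi\psi}(z_t,z_t)\big],$$

with $H_t$ in place of $H$.

Consider first $t\le t_2$. By (4), $R_t\prec N^{-\epsilon}$. Let $p_r(x)$ be the $r$-step transition probability of the walk $S$ lifted to $\mathbb Z^d$. It satisfies the local central limit theorem and the bound $p_r(x)\le Cr^{-d/2}e^{-c|x|^2/r}$. Sorting closed paths by their winding number $j$ gives $\operatorname{Tr}(S^\theta)^r=n\sum_jp_r(jL)e^{ij\cdot\theta}$. By (6), the covariation rate is therefore $c_t(\theta)+O_\prec(N/M^2)$, where

$$c_t(\theta)=\sum_{j\in\mathbb Z^d}\hat c_t(j)e^{ij\cdot\theta},\qquad\hat c_t(j)=\frac n{2\pi^2}\sum_{r\ge1}t^{r-1}(1-\operatorname{Re}m^{2r})\,p_r(jL).\tag{18}$$

The error integrates to $O_\prec(N^{-\epsilon})$.

From now on take $\theta\in[-\pi,\pi]^d$. The Gaussian bound gives

$$n\sum_jp_r(jL)(1-\cos j\cdot\theta)\le C\min(1,|\theta|^2r/L^2).$$

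Summing this against $t^r/r$, we find

$$\langle Y^\varphi-Y^\psi\rangle_t\le C\log\Big(1+\frac{|\theta|^2}{L^2u}\Big)+O_\prec(N^{-\epsilon}).\tag{19}$$

Isolating instead the lowest mode of $S^\theta$ gives

$$c_t(\theta)=\frac1{2\pi^2(u+\Gamma_\theta)}+O(L^2\log L),\qquad\Gamma_\theta=\frac1{\hat S(\theta/L)}-1\asymp\frac{|\theta|^2}{L^2}.\tag{20}$$

On $[t_1,t_2]$ define $V_t^\varphi=\pi(Y_t^\varphi-Y_{t_1}^\varphi)$. By (20), w.o.p.,

$$d\langle V^\varphi,V^\psi\rangle_t=\frac12\Big[\frac1{u+\Gamma_\theta}+O\Big(\frac{N^{-\epsilon/2}}u\Big)\Big]dt.\tag{21}$$

On the last interval $[t_2,t_3]$, Lemmas 3 and 4 give three estimates.

- The increment of $R$ has $L^p$ norm at most $C_p/K+o(1)$. With probability at least $1-N^{-D}$ it is at most $C_D(\log N)/K$.
- The quadratic variation rate of $Y^\varphi$ is at most $C\operatorname{Im}s/u+N^{1-17\sigma}$ w.o.p. With probability at least $1-N^{-D}$, its integral is at most $C\epsilon\log N$.
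- The increment of each $\hat Y(j)$ has quadratic variation $O_\prec(N^{-17\sigma})$. Indeed, (11) applies to separated pairs of fluxes. The other pairs have measure $O(N^{-80\sigma})$, and for them $B\prec N^{1+4\sigma}$.

We combine these with (15), and with (19) at $t_1$. The result is that both quantities

$$\mathcal N(E,\varphi)-\mathcal A_{t_2}(E,\varphi),\qquad\mathcal A_{t_2}(E,\varphi)-\mathcal A_{t_1}(E,0)-V^\varphi_{t_2}(E)/\pi\tag{22}$$

are small in two senses, once $N$ is large. For $K=1$, their $L^2$ norms are at most $C\sqrt{\epsilon\log N}$. For $K=(\log N)^{1/4}$, they are at most $C_D\sqrt\epsilon\log N$ with probability at least $1-N^{-D}$. The constants do not depend on $\epsilon$.

These estimates lead to our three main results.

**Theorem 1.** *Let $d\in\{1,2\}$, assume (2), and fix $|E|<2$. For every $\nu>0$, the field $\mathcal N(E,\cdot)-\hat{\mathcal N}(0)$ converges in law, in the Sobolev space $\mathcal H^{-\nu}(\mathbb T^d)$, to the centered Gaussian field $h$ with covariance*

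$$\mathbb E\,h(\varphi)h(\psi)=\frac1{2\pi^{d+1}}\sum_{j\in\mathbb Z^d\setminus\{0\}}\frac{e^{ij\cdot(\varphi-\psi)}}{|j|^d}.\tag{23}$$

*All joint moments of its Fourier coefficients converge as well.*

*Proof.* Take $\epsilon=\sigma/2$ and $K$ constant. For $j\ne0$, (18) gives

$$\int_{t_0}^{t_2}\hat c_t(j)\,dt=\frac1{2\pi^2}\sum_{r\ge1}\frac{t_2^r-t_0^r}r\,(1-\operatorname{Re}m^{2r})\,np_r(jL).$$

The Gaussian bound shows that this is at most $C|j|^{-d}$. When $r$ is a fixed multiple of $L^2$, we have $t_2^r\to1$ and $t_0^r\to0$. The local central limit theorem thus turns the series into a Riemann sum. The term with $m^{2r}$ averages out, because $|m|=1$ and $m^2\ne1$. The diffusion constant scales out of the limit, which equals

$$\frac1{2\pi^2}\int_0^\infty\frac{e^{-|j|^2/2x}}{(2\pi x)^{d/2}}\,\frac{dx}x=\frac1{2\pi^{d+1}|j|^d}.$$

Test $Y$ against a real trigonometric polynomial of mean zero. We obtain a continuous martingale whose quadratic variation at $t_2$ converges in probability to the variance prescribed by (23). Hence the coefficients $\hat Y_{t_2}(j)$, $j\neq0$, converge jointly to those of $h$.

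By Lemma 5 and the estimates on $[t_2,t_3]$, the difference $\hat{\mathcal N}(j)-\hat Y_{t_2}(j)$ has $L^2$ norm at most $C/K+o(1)$. Letting $K\to\infty$ proves convergence of the finite-dimensional laws. Every term in this decomposition is bounded in every $L^p$, uniformly in $j\ne0$, so the moments converge too.

For tightness take $K=1$. The contributions of $R$ and of $\mathcal N-\mathcal N_\eta$ are bounded in mean square on $\mathbb T^d$. For the martingale we have

$$\mathbb E|\hat Y_{t_3}(j)|^2\le C|j|^{-d}+N^{-\epsilon/2}\quad(j\ne0),\qquad\sum_j\mathbb E|\hat Y_{t_3}(j)|^2\le(\log N)^C,$$

where the second bound follows from (20). Use the first bound for $|j|\le N^{\epsilon/8}$ and the second for larger $j$. The mean square $\mathcal H^{-\nu}$ norm is then bounded for every $\nu>0$. Compactness of the Sobolev embeddings gives tightness. ∎

**Theorem 2.** *Under the same assumptions, let $\varphi_0,\dots,\varphi_p\in\mathbb T^d$ depend on $N$ in such a way that*

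$$\frac{\log(1+g|\varphi_a-\varphi_b|^2)}{\log g}\to c_{ab}.$$

*Then the variables $\pi(\log g)^{-1/2}\,[\mathcal N(E,\varphi_a)-\mathcal N(E,\varphi_0)]$ converge jointly in law to centered Gaussian variables $Z_a$, with $Z_0=0$ and $\mathbb E(Z_a-Z_b)^2=c_{ab}$.*

*Proof.* Integrating (21) gives, w.o.p.,

$$\langle V^\varphi-V^\psi\rangle_{t_2}=\log\frac{1+\Gamma_\theta/u_2}{1+\Gamma_\theta/u_1}+o(1)=\log(1+g|\theta|^2)+O(\epsilon\log N).$$

Apply the martingale central limit theorem and the $L^2$ bounds on (22), letting $\epsilon\to0$ sufficiently slowly. ∎

For individual levels, let $\gamma_k$ be the $k/N$ quantile of $\rho$, and let $\Delta_k=1/(N\rho(\gamma_k))$ be the mean spacing there.

**Theorem 3.** *Let $d\in\{1,2\}$, assume (2), and fix $\kappa,\delta>0$.*

*(a) For every sequence of indices with $\kappa N\le k\le(1-\kappa)N$,*

$$\frac{\max_\varphi\lambda_k(\varphi)-\min_\varphi\lambda_k(\varphi)}{\Delta_k\log g}\to\frac{\sqrt{2d}}\pi\quad\text{in probability}.\tag{24}$$

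*(b) With overwhelming probability, the left side of (24) exceeds $\sqrt{2d}/\pi-\delta$ for all such $k$ simultaneously, and every $E\in[-2+\kappa,2-\kappa]$ lies in at least $(\sqrt{2d}/\pi-\delta)\log g$ of the bands $\mathcal B_k$. In particular, $H^{\rm per}$ then has no spectral gap in this interval.*

*Proof.* Take $K=(\log N)^{1/4}$. Restrict the fluxes to a regular grid of mesh about $N^{-3}$, and the energies to a grid of mesh $N^{-1}$ in a sufficiently large bulk interval. The levels are Lipschitz in the flux with a bounded constant w.o.p., so the flux grid determines the bands up to $N^{-2}$. With probability at least $1-N^{-D}$, the bounds on (22) hold at all grid points.

We first reduce the problem to the extremes of $V$. For $t\in\{t_1,t_2\}$, differentiation and (4) give

$$\partial_E\mathcal A_t=N\rho(E)+O(K)+O_\prec(1/u)=(1+o(1))N\rho(E).\tag{25}$$

Let $E_k$ be the grid energy that minimizes $|\mathcal A_{t_1}(E,0)-k|$. It is measurable at time $t_1$. By (21), $|V|\le C_D\log N$ at all grid points with probability at least $1-N^{-D}$. Then (22), (25) and the semicircle law give $E_k=\gamma_k+o(1)$ and $\mathcal A_{t_1}(E_k,0)=k+O(1)$.

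For grid energies within $C_D(\log N)/N$ of $E_k$, (22) and (25) now imply

$$\mathcal N(E,\varphi)=k+\frac{V^\varphi_{t_2}(E_k)}\pi+\frac{E-E_k}{\Delta_k}+O_D(\sqrt\epsilon\log N).$$

Since $\lambda_k(\varphi)\le E$ exactly when $\mathcal N(E,\varphi)\ge k$, it follows that

$$\frac{\lambda_k(\varphi)-E_k}{\Delta_k}=-\frac{V^\varphi_{t_2}(E_k)}\pi+O_D(\sqrt\epsilon\log N).\tag{26}$$

Put $v_t=\frac12\log(u_1/u)$. By (21), $\langle V^\varphi\rangle_t=v_t+o(1)$. Also $v_{t_2}=\frac12\log g-\epsilon\log N$.

For the upper bound, choose a subgrid of fluxes of mesh about $g^{-1/2}$, with $O(g^{d/2})$ points. Each $V^\varphi(E_k)$ is a martingale, with quadratic variation at most $\frac12\log g$ w.o.p. The exponential martingale inequality and a union bound give

$$|V^\varphi_{t_2}(E_k)|\le(1+\delta)\sqrt{d/2}\,\log g$$

on the subgrid, with probability tending to one. If $|\theta|\le Cg^{-1/2}$, then $\langle V^\varphi-V^\psi\rangle_{t_2}\le N^{-\epsilon/3}$ by (21). So w.o.p. the bound extends to the full grid at the cost of an additive 1.

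For the lower bound we use truncated exponential martingales, as in the theory of multiplicative chaos [8,17]. Fix a grid energy, take $\delta$ small, and put $\gamma=\sqrt{2d}$ and $b=\frac\epsilon8\log N$. For $\beta\in\{\gamma-2\delta,\gamma-\delta,\gamma\}$, let

$$Z_t^\beta(\varphi)=\exp\big(\beta V_t^\varphi-\tfrac12\beta^2\langle V^\varphi\rangle_t\big),$$

stopped when $V_t^\varphi$ first reaches $\gamma v_t+b$. Since $\beta\gamma-\beta^2/2\le d$ and $\beta\le2$, we have $Z_t^\beta\le Ce^{dv_t}N^{\epsilon/4}$ up to that time. On the other hand, the grid average of $u/(u+\Gamma_\theta)$ is at most

$$C(uL^2)^{d/2}\log N\le CN^{-\epsilon/2}e^{-dv_t}\log N.$$

Let $\bar Z^\beta$ be the average of $Z^\beta$ over the flux grid. It is a martingale starting from 1, and (21) gives

$$d\langle\bar Z^\beta\rangle_t\le C\big[N^{-\epsilon/4}(\log N)\,\bar Z^\beta+N^{-\epsilon/2}(\bar Z^\beta)^2\big]\frac{dt}u.$$

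Until $\bar Z^\beta$ reaches 2, its quadratic variation is thus at most $N^{-\epsilon/5}$. Therefore $\bar Z^\beta_{t_2}\in[\frac12,2]$ w.o.p., for all three values of $\beta$.

We compare the three exponents at time $t_2$.

- At a stopped flux, $Z^{\gamma-\delta}\le Ce^{-\delta b}Z^\gamma$.
- At an unstopped flux with $V_{t_2}\le(\gamma-2\delta)v_{t_2}$, we have $Z^{\gamma-\delta}\le Ce^{-\delta^2v_{t_2}/2}Z^{\gamma-2\delta}$.

These two classes contribute $o(1)$ to $\bar Z^{\gamma-\delta}\ge\frac12$. Hence some flux satisfies $V^\varphi_{t_2}>(\gamma-2\delta)v_{t_2}$. The same argument applies to $-V$. Thus w.o.p., at every grid energy,

$$\max_\varphi V^\varphi_{t_2}-\min_\varphi V^\varphi_{t_2}\ge(\sqrt{2d}-2\delta)(\log g-2\epsilon\log N).\tag{27}$$

Since $\log N\le\mathfrak c^{-1}\log g$, we may choose $\epsilon$ so small, given $\delta$ and $D$, that all errors are at most $\delta\log g$. After renaming $\delta$, (26), (27) and the upper bound prove (a) and the first claim of (b).

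By (22) and (27), the oscillation of $\mathcal N(E,\cdot)$ is at least $(\sqrt{2d}/\pi-\delta)\log g$ at every grid energy. Monotonicity in $E$ and (25) extend this to all bulk energies, up to an additive constant. Finally, $\mathcal N(E,\psi)<k\le\mathcal N(E,\varphi)$ implies $E\in\mathcal B_k$. This proves the second claim of (b). ∎

Theorem 1 has several explicit consequences.

(i) The level current at energy $E$ is $\sum_k\delta(E-\lambda_k(\varphi))\nabla\lambda_k(\varphi)=-\nabla\mathcal N$. Its correlators of every order, tested against smooth functions of the flux, converge to sums over pairings.

(ii) On the ring, (23) equals $-\pi^{-2}\log|2\sin(\theta/2)|$. Away from $\theta=0$, the limiting pair correlator of the current is therefore

$$-\frac1{4\pi^2\sin^2(\theta/2)}.$$

This is the inverse-square law of [3], extended to the whole period.

(iii) On the torus, (23) is $2/\pi$ times the Green function of $-\nabla^2$ on $\mathbb T^2$. Thus $h$ is $\sqrt{2/\pi}$ times the Gaussian free field on the Brillouin zone, whatever the bulk energy. The counting function jumps by one across the Fermi lines of $H^{\rm per}$. In the normalization of the free field this jump is $\sqrt{\pi/2}$, which is exactly the Schramm–Sheffield height gap [18]. This suggests that the Fermi lines converge to $\mathrm{SLE}_4$ curves, but we do not prove it.

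To summarize, for complex Gaussian block band matrices in dimensions one and two satisfying (2), the bulk counting function converges to a universal log-correlated Gaussian field on the torus of fluxes. Each bulk level sweeps $(\sqrt{2d}/\pi+o(1))\log g$ spacings, and the resulting overlap of bands closes all bulk gaps. The field limit is proved for the counting function at one energy, while for a level of prescribed index we obtain the width of its band. Higher dimensions, non-Gaussian disorder and time-reversal invariant samples are not treated.

---

[1] J. T. Edwards and D. J. Thouless, J. Phys. C **5**, 807 (1972).

[2] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993).

[3] A. Szafer and B. L. Altshuler, Phys. Rev. Lett. **70**, 587 (1993).

[4] E. Kanzieper and V. Freilikher, *Higher order parametric level statistics in disordered systems*, arXiv preprint (October 1998).

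[5] B. Eynard and M. L. Mehta, J. Phys. A **31**, 4449 (1998).

[6] B. L. Altshuler and B. I. Shklovskii, Sov. Phys. JETP **64**, 127 (1986); H.-F. Cheung, E. K. Riedel, and Y. Gefen, Phys. Rev. Lett. **62**, 587 (1989). The expansion in winding numbers used in (18) is familiar from the theory of persistent currents.

[7] H. Spohn, Markov Process. Related Fields **4**, 649 (1998); P. Bourgade and H. Falconet, arXiv:2206.03029.

[8] T. Claeys, B. Fahs, G. Lambert, and C. Webb, Duke Math. J. **170**, 2085 (2021); P. Bourgade, P. Lopatto, and O. Zeitouni, arXiv:2312.13335.

[9] L. Erdős and A. Knowles, Commun. Math. Phys. **333**, 1365 (2015).

[10] H.-T. Yau and J. Yin, arXiv:2501.01718. For (3), see Lemmas 2.18 and 2.19, and Theorems 2.3 and 2.4.

[11] S. Dubova, K. Yang, H.-T. Yau, and J. Yin, arXiv:2503.07606. For (3), see Lemmas 2.16 and 2.17, and Theorems 2.3 and 2.5.

[12] L. Erdős and V. Riabov, arXiv:2506.06441.

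[13] X. Lai and F. Yang, arXiv:2609.24426; P. Ghosal and G. Remy, arXiv:2611.15085. The first paper also bounds loops through the operator and Hilbert–Schmidt norms of resolvent blocks, as in (4).

[14] All resolvents used here are bounded by powers of $N$. With overwhelming probability they are Hölder continuous in time, energy and flux, with polynomial constants. Estimates therefore extend from polynomial grids to all parameter values, and exceptional events do not affect expectations. Continuous martingales starting from zero are bounded by $\mathbb P(\sup|Y|\ge x,\ \langle Y\rangle\le y)\le2e^{-x^2/2y}$.

[15] P. Bourgade, K. Mody, and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).

[16] N. D. Mermin and H. Wagner, Phys. Rev. Lett. **17**, 1133 (1966). That small eigenvector overlaps decorrelate local spectra is the mechanism of G. Cipolloni, L. Erdős, and D. Schröder, Probab. Theory Relat. Fields **185**, 1183 (2023). That microscopic loop equations determine local statistics is shown by P. Bourgade and J. Huang, arXiv:2607.07617.

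[17] N. Berestycki, Electron. Commun. Probab. **22**, no. 27 (2017).

[18] O. Schramm and S. Sheffield, Acta Math. **202**, 21 (2009).
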